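# Every Finite Class of Bounded VC Dimension Is a Union of Logarithmically Many Teachable Classes

Claude

*Autonomous unpublished manuscript*

A concept class that is easy to learn can be very hard to teach. In some examples the difficulty disappears once the learner is told one number, such as the number of terms in the target formula. We prove that a suitable number always exists. Every class of Vapnik–Chervonenkis dimension $d\ge1$ and finite Littlestone dimension $L$ splits canonically into at most $74L+1$ classes of teaching dimension $O(d^3\lg^3 2d)$. Thus $\lg\lg|C|+O(1)$ trusted bits make any finite class $C$ teachable with a number of examples that depends only on $d$. For every fixed $\delta>0$, a budget of $O(d^2)$ examples suffices with $O(L^{1+\delta})$ parts. Any budget $k$ above a polynomial in $d$, of degree depending on $\delta$, suffices with $1+(1+\delta)\lg|C|/\lg k$ parts. Classes of VC dimension one can require $L+1>\lg|C|/\lg(k+1)$ parts.

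## 1. INTRODUCTION

Goldman and Kearns [9] introduced the teaching dimension in order to compare teaching with learning, and found that neither cost controls the other. In particular, a class $C$ of VC dimension one can have teaching dimension $|C|-1$.

Two of their results suggest that this hardness is fragile. First, if the teaching dimension is close to $|C|$, then deleting one concept makes it small. Second, monotone DNF formulas have short teaching sequences provided that the learner is told the number of terms. Such a hint is what Jackson and Tomkins [12] call *trusted information*. In both results a class is split into a few parts, each of which is easy to teach. The authors gave no general account of these hints, and they asked for a model in which intuitively easy classes are in fact easy.

We show that every finite class of small VC dimension splits in this way. The partition comes from the simplest possible rule. Fix a budget $k$, remove all concepts that can be taught with $k$ examples, and repeat. We call the successive sets of removed concepts *layers*. Let $d$ be the VC dimension and $L$ the Littlestone dimension, so that $d\le L\le\lg|C|$. We prove the following for each fixed $\delta>0$.

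- With a budget of $O(d^3\lg^3 2d)$, there are at most $74L+1$ layers (Theorem 8).
- With any budget $k\ge(2d)^{c}$, where $c$ depends only on $\delta$, a finite class has at most $1+(1+\delta)\lg|C|/\lg k$ layers (Theorem 9).
- With a budget of $O(d\min\{d,\lg 2L\})$, there are $O(L^{1+\delta})$ layers (Theorem 13).

The first and third results also hold for infinite classes, as long as $L$ is finite. In the worst case, the number of layers in the first result is optimal up to a constant factor, and the leading constant in the second cannot be taken below one. These lower bounds apply to all partitions, however they are chosen.

It follows that the teacher needs only $\lg\lg|C|+O(1)$ trusted bits, whereas naming the target would take $\lg|C|$. We also obtain a characterization of finite VC dimension by teaching. A class has finite VC dimension exactly when its finite restrictions can be taught with a bounded number of examples and this small amount of trusted information.

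## 2. TEACHING WITH TRUSTED INFORMATION

A *concept* is a function from a set $X$ of instances to $\{0,1\}$, and a *sample* is a finite set of labeled instances. For a class $G$ of concepts, $G[S]$ denotes the members of $G$ consistent with the sample $S$. For $Z\subseteq X$, we write $G|_Z$ for the set of restrictions of members of $G$ to $Z$, which we call *patterns*. Logarithms written $\lg$ have base two.

For $c\in G$, let $\mathrm{TD}(c,G)$ be the least size of a sample $S$ with $G[S]=\{c\}$, or $\infty$ if there is none. The *teaching dimension* $\mathrm{TD}(G)$ is the supremum of this quantity over $c\in G$.

Let $P_k(C)$ be the least number of parts in a partition of $C$ into classes of teaching dimension at most $k$. A teacher can announce the part containing the target with $\lceil\lg P_k(C)\rceil$ trusted bits and then show $k$ examples. Every learner that chooses a consistent hypothesis from the announced part identifies the target.

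For a fixed $k$, define
$$C_0=C,\qquad C_{t+1}=\{c\in C_t:\mathrm{TD}(c,C_t)>k\}.$$
The *layers* are the sets $C_t\setminus C_{t+1}$. Let $H_k(C)$ be the least $t$ with $C_t=\emptyset$, or $\infty$ if there is none. Each layer has teaching dimension at most $k$, so
$$P_k(C)\le H_k(C).$$

The layers do not depend on how the concepts or instances are named. They can be computed from the table of a finite class in polynomial time for fixed $k$. Moreover, the examples for $c$ eliminate all later layers as well as the rest of its own. A learner that prefers later layers therefore needs no trusted bits at all.

The *VC dimension* $\mathrm{VCD}(G)$ is the largest size of a set $Z$ on which $G$ has all $2^{|Z|}$ patterns. To define the *Littlestone dimension* $\mathrm{LD}(G)$ [15], consider complete binary trees in which the two edges leaving each internal node carry $(x,0)$ and $(x,1)$ for some instance $x$. Then $\mathrm{LD}(G)$ is the largest depth of such a tree in which every path from the root to a leaf is consistent with a member of $G$. Unless stated otherwise, $C$ has at least two concepts, $d=\mathrm{VCD}(C)$, and $L=\mathrm{LD}(C)<\infty$.

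Section 3 reviews earlier work. Section 4 gives the lower bounds and introduces trees with errors, which connect the layers to $L$ and $|C|$. Section 5 proves the upper bounds, and Section 6 lists what remains open.

## 3. RELATED WORK

Jackson and Tomkins [12] introduced trusted information for a teacher paired with a particular learner. We keep the stricter requirement of [9] that every consistent learner succeed. Balbach [2] studied learners that prefer simpler concepts under a given measure of size, and Gao, Ries, Simon, and Zilles [8] allowed general preferences.

Zilles, Lange, Holte, and Zinkevich [19] defined the *recursive teaching dimension* by repeatedly removing the easiest concepts; see also Doliwa et al. [7]. For a finite class it equals the least $k$ for which $H_k(C)$ is finite. Kuhlmann [13] treated the case $d=1$. Moran, Shpilka, Wigderson, and Yehudayoff [17] proved the bound $O(d2^d\lg\lg|C|)$, and Chen, Cheng, and Tang [6] removed the dependence on $|C|$. The closest work to ours is that of Hu, Wu, Li, and Wang [11], who proved the bound $O(d^2)$. Recent preprints show that the quadratic order is necessary [20, 21], and give the further upper bound $O(d\lg 2L)$ [22, Theorem 58].

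These theorems say that the removal process never gets stuck. They guarantee one concept at each stage, and so bound the number of layers by $|C|$. This gives nothing for trusted information, since $\lg|C|$ bits already name the target. To our knowledge, no polylogarithmic bound on $P_k(C)$ or $H_k(C)$ was known for general classes with $k$ depending only on $d$. Theorem 13 contains the upper bounds of [11] and [22], up to constant factors, and adds a nearly optimal count of the layers.

We use several known ideas. Lemma 6 is the pattern-counting step of [11], which builds on [6, 13]. Lemma 5 is an application of the $\varepsilon$-net theorem [5, 10]. Lemma 4 adapts standard arguments about on-line learning with errors [1, 3, 16], and our schedule for merging nets follows the logarithmic method of Bentley and Saxe [4]. The main new argument is Lemma 7. It passes from one level of the induction of [11] to the next while keeping almost all the progress already made.

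## 4. COMPARISON TO THE LITTLESTONE DIMENSION AND THE CLASS SIZE

### 4.1. *Two Examples*

We first show that no fixed budget removes the need for trusted information.

**THEOREM 1.** *For all $k,h\ge1$ there is a finite class $C$ with $\mathrm{VCD}(C)=1$ and $\mathrm{LD}(C)=h$ such that*
$$P_k(C)\ge h+1>\frac{\lg|C|}{\lg(k+1)}.$$

*Proof.* Take the complete $(k+1)$-ary tree of depth $h$. The instances are its nodes other than the root. For each node $v$, including the root, the concept $c_v$ is positive exactly on the instances along the path from the root to $v$. Thus $|C|<(k+1)^{h+1}$.

Two incomparable instances are never both positive, and a positive instance has only positive instances above it. Hence the VC dimension is one. No concept has more than $h$ positive instances, so $\mathrm{LD}(C)\le h$. Either label on a child of the root leaves a full subtree of depth $h-1$ consistent, so equality follows by induction.

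Consider a partition into classes of teaching dimension at most $k$. If $u$ lies in the subtree of a child of $v$, then $c_u$ and $c_v$ differ only inside that subtree. The part containing $c_v$ therefore meets at most $k$ of the $k+1$ child subtrees. Move to a child whose subtree it misses, and repeat. Starting from the root, we visit $h+1$ different parts. ∎

One might hope to prove a logarithmic upper bound by showing that each layer contains a fixed fraction of the remaining concepts. This fails, by a variant of the point–line example of Kushilevitz, Linial, Rabinovich, and Saks [14].

**OBSERVATION 2.** *For every $k\ge1$ there are classes of VC dimension at most two whose first layer is an arbitrarily small fraction of the class.*

*Proof.* Take the singletons and the axis-parallel lines in $\{1,\dots,n\}^{k+1}$. Two distinct concepts share at most one point, so no three points are shattered. To teach a singleton one must eliminate the $k+1$ lines through it, and each example eliminates at most one of them. The first layer thus contains at most the $(k+1)n^k$ lines, out of more than $n^{k+1}$ concepts. ∎

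### 4.2. *Trees with Errors*

Our approach is to turn a long sequence of layers into a deep tree. For $b\ge2$, a *$b$-tree* is a finite rooted tree in which every internal node has $b$ children. Each edge carries a sample of at most $b-1$ examples. Any two edges leaving the same node assign opposite labels to some instance. Leaves may have different depths, and the *height* of the tree is the *smallest* depth of a leaf.

A concept *errs* on an edge if it is inconsistent with the sample on that edge. A class $G$ *$\theta$-fits* the tree if, for each leaf, some member of $G$ errs on at most a $\theta$ fraction of the edges leading to that leaf. We call such a member a *witness* for the leaf. Note that $\mathrm{LD}(G)$ is the largest height of a 2-tree that $G$ 0-fits.

**LEMMA 3.** *Suppose that $C_t[S]\ne\emptyset$, that $0\le a\le t$, and that $|S|+a(b-1)\le k$. Then $C_{t-a}[S]$ 0-fits a $b$-tree all of whose leaves have depth $a$.*

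*Proof.* We use induction on $a$, the case $a=0$ being immediate. Let $a\ge1$ and $c\in C_t[S]$. No sample of size at most $k$ isolates $c$ in $C_{t-1}$. For $i=1,\dots,b-1$ we can therefore choose $c_i\in C_{t-1}[S]$ that agrees with $c$ on $x_1,\dots,x_{i-1}$ and differs from it on some instance $x_i$.

Let $E_i$ consist of $x_1,\dots,x_i$ labeled by $c_i$. Let $E_b$ consist of $x_1,\dots,x_{b-1}$ labeled by $c$. For $i<j$, the samples $E_i$ and $E_j$ disagree at $x_i$. Put these samples on the edges leaving the root. Each $C_{t-1}[S\cup E_i]$ is nonempty, so the induction hypothesis supplies the subtrees. ∎

Taking $b=2$ gives $H_k(C)\le L+1$ whenever $k>L$. This simple argument spends one example for each level of the tree. To make the budget independent of the depth we shall have to allow errors. The next lemma shows that a small fraction of errors does little harm.

**LEMMA 4.** *Suppose that $G$ $\theta$-fits a $b$-tree of height $a$.*

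(i) *If $b=2$ and $\theta\le1/24$, then $a\le10\,\mathrm{LD}(G)$.*

(ii) *If $G$ is finite and $b^{1-\theta}\ge2$, then $|G|\ge(b^{1-\theta}/2)^a$.*

*Proof.* (i) Write $l=\mathrm{LD}(G)$, which we may assume finite. If $l=0$, then $G$ has one concept. Following the edges on which it errs shows that $a=0$. So let $l\ge1$, and put
$$\Phi(n,r)=\sum_{0\le i\le r}\binom ni\le 8^r(9/8)^n .$$

In any 2-tree, at most $\Phi(n,l)$ nodes of depth $n$ have paths consistent with a member of $G$. This follows by induction on $n$ and Pascal's identity, because one of the two labels at the root leaves a class that is empty or has smaller Littlestone dimension.

Fix $E\subseteq\{1,\dots,n\}$ and reverse the edge labels at the depths in $E$. A path of length $n$ on which some concept erred exactly at $E$ becomes consistent with that concept. Summing over $E$, we find that the original tree has at most
$$\Phi(n,l)\,\Phi(n,n/24)\le8^l\bigl(2^{1/8}\cdot81/64\bigr)^n\le8^l2^{n/2}$$
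leaves of depth $n$. The sum of $2^{-\mathrm{depth}}$ over all leaves is one, so
$$1\le8^l\sum_{n\ge a}2^{-n/2}\le4\cdot8^l2^{-a/2}.$$
Thus $a\le6l+4\le10l$.

(ii) At a node of depth $n$, give $g\in G$ the weight $2^{-n}b^{\,n-e}$, where $e$ is its number of errors on the path to that node. A concept is consistent with at most one edge leaving a node. Its average weight over the children is therefore at most its weight at the parent. By always moving to a child of least total weight, we reach a leaf of total weight at most $|G|$. A witness for this leaf has weight at least $(b^{1-\theta}/2)^a$. ∎

## 5. BOUNDING THE NUMBER OF LAYERS

### 5.1. *Two Ways to Shorten a Sample*

The first way is always available, but it admits a few errors.

**LEMMA 5.** *There is an absolute constant $\kappa\ge1$ with the following property. Let $c\in C$, let $A$ be a path of $\ell\ge1$ edges in a $b$-tree, and let $0<\varepsilon\le1/2$. Then there is a sample $N$ consistent with $c$, of size at most $\kappa(db/\varepsilon)\lg(b/\varepsilon)$, such that every member of $C[N]$ errs on at most $\varepsilon\ell$ more edges of $A$ than $c$ does.*

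*Proof.* We use the $\varepsilon$-net theorem [5, 10] in the following form. Given a set system of VC dimension $d$, a finitely supported distribution, and $0<\eta\le1/2$, some set of $O((d/\eta)\lg(1/\eta))$ points meets every set of measure greater than $\eta$.

The sets $\{x:g(x)\ne c(x)\}$, for $g\in C$, form a system of VC dimension $d$. List the instances on $A$ with multiplicity; there are at most $b\ell$ of them. Apply the theorem to the uniform distribution on this list with $\eta=\varepsilon/b$, and label the resulting points by $c$. A member of $C[N]$ then differs from $c$ on at most $\varepsilon\ell$ entries of the list. ∎

We call $N$ a *guard* for $A$ taken from $c$.

The second way admits no errors, but it needs a hypothesis. Call a class $G$ *$i$-thin* if it has at most $(3/2)^i$ patterns on every set of at most $i$ instances. A 1-thin class has at most one concept. By Sauer's lemma [18], $C$ has at most $(8e)^d\le(3/2)^{8d}$ patterns on any set of at most $8d$ instances. Hence $C$ is $D$-thin, where from now on
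$$D=8d.$$

**LEMMA 6** (after Hu et al. [11]). *Let $i\ge2$, let $G$ be $i$-thin, and let $Q$ be a sample. If $F\subseteq G[Q]$ is not $(i-1)$-thin, then there is a sample $R'$ with*
$$|R'|\le|Q|/2+i,\qquad F[R']\ne\emptyset,\qquad G[R']\subseteq G[Q].$$

*Proof.* Choose $Z$ with $|Z|\le i-1$ such that $\Pi=F|_Z$ has more than $(3/2)^{i-1}$ members. Say that $\pi\in\Pi$ *misses* an example $(x,y)\in Q$ if some $g\in G$ has pattern $\pi$ on $Z$ and $g(x)\ne y$.

On $Z\cup\{x\}$, the class $G$ has at least $|\Pi|$ patterns with label $y$ at $x$. It has one further pattern for each $\pi$ that misses $(x,y)$. The total is at most $(3/2)^i<(3/2)|\Pi|$, so each example is missed by fewer than half the members of $\Pi$.

By averaging, some $\pi$ misses at most half of $Q$. Let $R'$ consist of $Z$ labeled by $\pi$, together with the examples that $\pi$ misses. Any member of $F$ with pattern $\pi$ is consistent with $R'$. Any member of $G[R']$ satisfies the missed examples because they are in $R'$, and the others because it has pattern $\pi$. ∎

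### 5.2. *The Main Induction*

Fix integers $b\ge2$ and $q\ge1$, and set
$$\Lambda=1+\log_{3/2}\bigl(e(q+1)\bigr),\qquad \varepsilon=\frac1{24q\Lambda},$$
$$\nu=\Bigl\lceil\bigl(1+\lg(q+1)\bigr)\,\kappa\,\frac{db}{\varepsilon}\lg\frac b\varepsilon\Bigr\rceil,\qquad w=2\nu+2D .$$
Note that $\nu\ge qb$. In this subsection we assume
$$k\ge Dw,\qquad\text{where } Dw=O\bigl(d^2\,bq\lg^3(bq)\bigr).\tag{1}$$

For $1\le i\le D$, an *$i$-window* is a triple $(S,s,t)$, with integers $0\le s\le t$, such that
$$|S|\le(D-i)w,\qquad C_t[S]\ne\emptyset,\qquad C_s[S]\text{ is $i$-thin}.$$
Let $\mathcal A(i,\alpha,\theta)$ be the following assertion:

> For every $i$-window $(S,s,t)$, the class $C_s[S]$ $\theta$-fits a $b$-tree of height at least $\alpha(t-s)$.

The assertion $\mathcal A(1,1,0)$ is true. Indeed, in a 1-window the sample $S$ has size at most $k$ and isolates a concept of $C_s$. That concept is not in $C_{s+1}$, so $t=s$. At the other end, $(\emptyset,0,t)$ is a $D$-window whenever $C_t\ne\emptyset$.

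**LEMMA 7.** *Let $2\le i\le D$, $0<\alpha\le1$, and $\theta\ge0$. Then $\mathcal A(i-1,\alpha,\theta)$ implies $\mathcal A(i,\alpha',\theta')$, where*
$$\alpha'=\frac{\alpha}{1+2/q},\qquad\theta'=\theta+\frac1{24q}.$$

*Proof.* The idea is to grow a path, protect it with guards, and inspect a number of further layers proportional to its length. If the consistent concepts in those layers form a thinner class, the hypothesis lengthens the path by a fixed factor. This geometric growth keeps the errors admitted by the guards small. Otherwise Lemma 6 shortens the sample without any further error. The inspected layers are then wasted, but we can charge them to the path already built.

Fix an $i$-window $(S,s,t)$ and let $G=C_s[S]$. We prove the following by induction on $u$.

*Claim. If $s\le u\le t$, $|R|\le\nu+2D$, and $C_u[S\cup R]\ne\emptyset$, then $G[R]$ $\theta'$-fits a $b$-tree of height at least $\alpha'(u-s)$.*

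The lemma is the case $u=t$ and $R=\emptyset$. Since
$$|S\cup R|+q(b-1)\le(D-2)w+w+\nu\le k,$$
Lemma 3 applies to $S\cup R$ for depths up to $q$. This proves the claim when $u-s\le q$. We now assume that $u-s>q$.

*The construction.* We grow a tree by extending its *active* leaves. At an active leaf of depth $\ell$ we keep:

- an index $j$ with $s<j<u$;
- a division of the path from the root into consecutive *segments*, each with a guard, the union of these guards being $N$;
- a concept $c\in C_j[S\cup R\cup N]$.

All guards come from Lemma 5 with the parameter $\varepsilon$ fixed above. We shall maintain three properties at every active leaf:

(a) $\ell\ge q$ and $\ell\ge\alpha(u-j)$.

(b) $|N|\le\nu$.

(c) Every member of $C[N]$ errs on at most $\theta'\ell$ edges of the path.

To begin, use Lemma 3 to obtain a tree with all leaves at depth $q$ that $C_{u-q}[S\cup R]$ 0-fits. Each leaf is active, with $j=u-q$ and with $c$ a witness. Its path is a single segment, with a guard taken from $c$.

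To extend an active leaf, put
$$\tau=\min\Bigl\{\Bigl\lceil\frac{\ell}{q\alpha}\Bigr\rceil,\;j-s\Bigr\},\qquad F=C_{j-\tau}[S\cup R\cup N].$$

*Case 1: $F$ is $(i-1)$-thin.* By (b), $|R\cup N|\le w$. Hence $(S\cup R\cup N,\,j-\tau,\,j)$ is an $(i-1)$-window. Attach a tree of height at least $\alpha\tau$ that $F$ $\theta$-fits. If $j-\tau=s$, all its leaves are final.

Otherwise each of its leaves becomes active, with index $j-\tau$ and with a witness from $F$ as its concept. The newly added piece of the path becomes the last segment. As long as the next-to-last segment is less than twice as long as the last, merge the two. Then discard the guards of the absorbed segments, and give the last segment a guard taken from the new concept. This concept is consistent with the retained guards because it lies in $F$.

*Case 2: $F$ is not $(i-1)$-thin.* Apply Lemma 6 to $G$, $F$, and $Q=R\cup N$. We obtain a sample $R'$ with
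$$|R'|\le w/2+D=\nu+2D,\qquad C_{j-\tau}[S\cup R']\ne\emptyset,\qquad G[R']\subseteq G[R\cup N].$$
Since $s\le j-\tau<u$, the claim for $j-\tau$ gives a tree of height at least $\alpha'(j-\tau-s)$ that $G[R']$ $\theta'$-fits. Attach it, and declare all its leaves final.

Every extension lowers the index by $\tau\ge1$ and attaches a finite tree. The construction therefore ends with a finite $b$-tree.

*The three properties.* Property (a) holds initially because $\alpha\le1$. It is preserved because Case 1 lowers $j$ by $\tau$ and adds at least $\alpha\tau$ edges.

If Case 1 creates active leaves, then $\tau=\lceil\ell/(q\alpha)\rceil$, so the new piece has at least $\ell/q$ edges. It follows that, on the path to an active leaf,
$$\text{each piece is at least a $1/(q+1)$ fraction of the path that ends with it.}\tag{2}$$
This also holds for the initial piece. After merging, each segment is at least twice as long as the next, and the last segment contains the newest piece. There are thus at most $1+\lg(q+1)$ segments, which proves (b).

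For (c), let $A$ be a current segment. Let $W(A)$ be the total length of all segments within $A$ that have ever received a guard along this path, including $A$ itself. We show by induction on the construction that every concept of $C$ consistent with the guard of $A$ errs on at most
$$\theta|A|+\varepsilon W(A)\tag{3}$$
edges of $A$. When $A$ is formed, the current concept is consistent with the guards of all absorbed segments, so (3) bounds its errors on each of them. It errs on at most a $\theta$ fraction of the new piece. The new guard allows at most $\varepsilon|A|$ further errors. Adding these bounds gives (3) for $A$.

Now consider the $p$th edge of the path. By (2), the first guarded segment containing it has length at least $p/(q+1)$. Each later one is more than $3/2$ times as long as the one before, because a segment is absorbed only by a segment of more than half its length. The edge therefore lies in at most $1+\log_{3/2}((q+1)\ell/p)$ guarded segments. Using $\ell!\ge(\ell/e)^\ell$, we obtain
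$$\sum_A W(A)\le\sum_{p=1}^{\ell}\Bigl(1+\log_{3/2}\frac{(q+1)\ell}{p}\Bigr)\le\Lambda\ell .$$
Summing (3) over the current segments gives at most $\theta\ell+\varepsilon\Lambda\ell=\theta'\ell$ errors. This proves (c).

*The final leaves.* Consider a final leaf, and let $\ell,j,N,\tau$ refer to the active leaf whose extension created it. In both cases its witness in the attached tree belongs to $G[R\cup N]$. By (c), this witness errs on at most a $\theta'$ fraction of the first $\ell$ edges. It also errs on at most a $\theta'$ fraction of the remaining edges. Thus $G[R]$ $\theta'$-fits the whole tree.

It remains to check the depth. In Case 1 we have $\tau=j-s$, so by (a) the depth is at least $\ell+\alpha(j-s)\ge\alpha(u-s)$. In Case 2, property (a) gives $\alpha\tau\le\ell/q+1\le2\ell/q$, and therefore
$$\alpha(u-j+\tau)\le(1+2/q)\,\ell .$$
The depth is then at least
$$\ell+\alpha'(j-\tau-s)\ge\alpha'(u-j+\tau)+\alpha'(j-\tau-s)=\alpha'(u-s).$$
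This proves the claim and the lemma. ∎

### 5.3. *A Bound Linear in the Littlestone Dimension*

**THEOREM 8.** *There is an absolute constant $c$ such that, for every integer $q\ge1$ and every $k\ge c\,d^2q\lg^3(2q)$,*
$$H_k(C)\le1+74^{\lceil8d/q\rceil}L .$$
*In particular, $C$ is the union of at most $74L+1$ classes of teaching dimension $O(d^3\lg^3 2d)$.*

*Proof.* Take $b=2$, and choose $c$ so that (1) holds. Start from an assertion $\mathcal A(i,\alpha,0)$ and apply Lemma 7 at most $q$ times. The rate $\alpha$ falls by a factor of at most $(1+2/q)^q\le e^2$, and the error fraction rises to at most $1/24$. By Lemma 4(i), we can return the error fraction to zero at the price of dividing the rate by ten. Such a block of steps costs a factor of at most $10e^2<74$.

Beginning with $\mathcal A(1,1,0)$, at most $\lceil D/q\rceil$ blocks give $\mathcal A(D,74^{-\lceil D/q\rceil},0)$. If $C_t\ne\emptyset$, we apply this to the window $(\emptyset,0,t)$ and obtain $t\le74^{\lceil D/q\rceil}L$. The last statement is the case $q=8d$. ∎

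### 5.4. *A Sharp Bound in Terms of the Class Size*

By using trees of large degree we can match the leading constant of Theorem 1.

**THEOREM 9.** *For every $\delta\in(0,1]$ there is a constant $c$ such that, for every finite class $C$ and every $k\ge(2d)^c$,*
$$H_k(C)\le1+(1+\delta)\frac{\lg|C|}{\lg k}.$$

*Proof.* Put $\eta=\delta/10$, $q=\lceil D/\eta\rceil$, and $b=\lceil k^{1-\eta}\rceil$. Then
$$Dw=O\bigl(\eta^{-1}d^3k^{1-\eta}\lg^3(kd/\eta)\bigr).$$
If $c$ is large enough in terms of $\eta$, then $k\ge(2d)^c$ implies both (1) and $\lg b\ge1/\eta$.

Apply Lemma 7 exactly $D-1$ times. The resulting rate is at least $e^{-2\eta}$, and the error fraction is at most $\eta$. So if $C_t\ne\emptyset$, then $C$ $\eta$-fits a $b$-tree of height at least $e^{-2\eta}t$. By Lemma 4(ii),
$$\lg|C|\ge e^{-2\eta}\,t\,\bigl((1-\eta)\lg b-1\bigr)\ge e^{-2\eta}(1-2\eta)(1-\eta)\,t\lg k\ge(1-5\eta)\,t\lg k .$$
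Finally, $1/(1-5\eta)\le1+\delta$. ∎

**COROLLARY 10.** *Every finite class $C$ can be taught with $O(d^3\lg^3 2d)$ examples and $\lg\lg|C|+O(1)$ trusted bits. Under any probability distribution on $C$, some subclass with this teaching dimension has probability at least $1/(74\lg|C|+1)$.*

*Proof.* Use Theorem 8 and $L\le\lg|C|$. For the second statement, take the layer of greatest probability. ∎

By Theorem 1, any fixed budget $k$ requires $\lg\lg|C|-\lg\lg(k+1)$ trusted bits on arbitrarily large classes of VC dimension one. For fixed $d$, the number of bits in Corollary 10 is thus optimal up to an additive constant.

We can now give the characterization promised in the introduction. It places no assumption on the Littlestone dimension.

**COROLLARY 11.** *Let $C$ be any nonempty class. For finite $Y\subseteq X$, let $m_Y$ be the number of concepts in $C|_Y$.*

(i) *If $\mathrm{VCD}(C)$ is finite, then there is a $k$ such that $P_k(C|_Y)\le1+\lg m_Y$ for all finite $Y$.*

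(ii) *If $\mathrm{VCD}(C)$ is infinite, then for every $k$ there are finite sets $Y$, with $m_Y$ arbitrarily large, such that $P_k(C|_Y)\ge m_Y/(1+2\lg m_Y)^k$.*

*Proof.* Restriction does not increase the VC dimension. Part (i) therefore follows from Theorem 9 with $\delta=1$ and a sufficiently large $k\ge4$, the case $m_Y=1$ being trivial.

For (ii), let $Y$ be a shattered set of size $n$, so that $m_Y=2^n$. We count as in [9, Theorem 8]. There are at most $(2n+1)^k$ samples of size at most $k$ over $Y$. Distinct concepts in one part need distinct samples, so each part has at most this many concepts. ∎

### 5.5. *Quadratically Many Examples*

We finally reduce the budget to $O(d^2)$. By [20, 21], a budget of smaller order does not even guarantee that the removal process ends. Theorem 8 with constant $q$ already handles the case in which $L$ is exponential in $d$. For smaller $L$, guards alone are enough.

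Let $\nu_0=O(d)$ be the bound on the size of a guard in Lemma 5 for $b=2$ and $\varepsilon=1/24$.

**LEMMA 12.** *Let $B\ge20$ and $j\ge0$ be integers. If $|S|+jB\nu_0\le k$, $t\ge B^j$, and $C_t[S]\ne\emptyset$, then*
$$\mathrm{LD}\bigl(C_{t-B^j}[S]\bigr)\ge(B/10)^j.$$

*Proof.* For $j=0$, the sample $S$ cannot isolate a member of $C_t$ in $C_{t-1}$. Hence $C_{t-1}[S]$ has at least two concepts.

For $j\ge1$, we build a 2-tree in $B$ stages. Before stage $r$, each leaf has a union $N$ of $r-1$ guards with $C_{t-(r-1)B^{j-1}}[S\cup N]\ne\emptyset$. By the induction hypothesis, we can attach a tree of height at least $(B/10)^{j-1}$ that $C_{t-rB^{j-1}}[S\cup N]$ 0-fits. At each new leaf, add to $N$ a guard for the new piece, taken from a witness for that leaf.

A witness from the last stage is consistent with all the guards on its path. It therefore errs on at most $1/24$ of each piece. Thus $C_{t-B^j}[S]$ $(1/24)$-fits a tree of height at least $B(B/10)^{j-1}$, and Lemma 4(i) completes the proof. ∎

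**THEOREM 13.** *For every $\delta\in(0,1]$ there is a constant $c$ such that*
$$k\ge c\,d\min\{d,\lg2L\}\quad\text{implies}\quad H_k(C)\le c\,L^{1+\delta}.$$

*Proof.* Suppose first that $d\le\lg2L$. Apply Theorem 8 with $q=\lceil50/\delta\rceil$. The required budget is $O(d^2)$ for fixed $\delta$. Since $8\lg74<50$,
$$74^{\lceil8d/q\rceil}\le74\cdot2^{\delta d}\le74\,(2L)^\delta .$$

Now suppose that $d>\lg2L$. Choose an integer $B\ge20$ with $(B/10)^{1+\delta}\ge B$, and let $j$ be least with $(B/10)^j>L$. Then $1\le j\le\lg2L$, so $k\ge jB\nu_0$ for a suitable $c$. If $C_{B^j}$ were nonempty, Lemma 12 with $S=\emptyset$ would give $\mathrm{LD}(C)>L$. Hence
$$H_k(C)\le B^j\le B\,(B/10)^{(j-1)(1+\delta)}\le B\,L^{1+\delta}.\qquad∎$$

## 6. CONCLUSIONS AND OPEN PROBLEMS

The number of terms in a monotone DNF formula has a counterpart in every finite class of small VC dimension. The layer number takes only logarithmically many values, and once it is known, the cost of teaching is polynomial in the VC dimension. Table I collects the bounds.

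**TABLE I.** Worst-Case Number of Parts of Teaching Dimension at Most $k$, for VC Dimension at Most $d$ and Fixed $\delta>0$

| Budget $k$ | Lower bound | Upper bound |
|---|---|---|
| $O(d\min\{d,\lg2L\})$ | $L+1$ | $O(L^{1+\delta})$ |
| $O(d^2)$ | $L+1$ | $2^{O(d)}L$ |
| $O(d^3\lg^32d)$ | $L+1$ | $74L+1$ |
| any $k\ge(2d)^{c(\delta)}$ | $\lg\lvert C\rvert/\lg(k+1)$ | $1+(1+\delta)\lg\lvert C\rvert/\lg k$ |

Three questions remain. First, we have not obtained $O(d^2)$ examples and $O(L)$ layers at the same time. Is a tradeoff like that of Theorem 8 necessary?

Second, the quadratic lower bounds of [20, 21] apply to layers, but do not directly apply to arbitrary partitions. Can $O(\lg\lg|C|)$ trusted bits always bring the number of examples down to $O(d)$?

Third, our results bound information rather than time. For which succinctly represented classes can a comparable partition, and the examples for a given target, be computed in time polynomial in the size of the target's representation?
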